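\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Pen}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\range}{range}

\title{\bf A short proof of the convergence rates of elastic-net
regularization for quasi-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elastic-net regularization of a linear ill-posed equation $Ax=y$
whose solution belongs to $\ell^1$ but need not be sparse. Chen, Hofmann and
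Zou proved a variational inequality for this method and deduced convergence
rates for two discrepancy principles and for the Lepski{\u\i} principle. We
give a short, self-contained proof of their theorem, with the same rate
function and with constants that are no larger. All three parameter choices
are handled by one error bound, a product of two factors that are affine in
the residual. The proof also shows that the part of the rate function which
measures smoothness in $\ell^2$ can be left out: the elastic net always obeys
the rate bound known for $\ell^1$-regularization.
\end{abstract}

\noindent{\bf MSC2020 subject classification:} 65J20, 47A52

\medskip
\noindent{\bf Keywords:} Linear ill-posed problems, elastic-net
regularization, variational inequalities, discrepancy principle,
Lepski{\u\i} principle, convergence rates.

\section{Introduction}\label{s1}

This note concerns the stable solution of the equation
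\begin{equation}\label{eq:op}
Ax=y,\qquad x\in\ell^2,\quad y\in Y,
\end{equation}
for a bounded linear operator $A$ from $\ell^2$ to a real Hilbert space $Y$,
from data $\yd$ with $\|\yd-y\|_Y\le\delta$, where $\delta>0$. Tikhonov
regularization approximates the solution $\xdag$ by a minimizer
$x_\beta^\delta$ of
\begin{equation}\label{eq:tik}
T_\beta^\delta(x):=\tfrac12\|Ax-\yd\|_Y^2+\beta\,\Pen(x),
\qquad x\in\ell^1,
\end{equation}
with a parameter $\beta>0$. The \emph{elastic net} is the method with the
penalty
\begin{equation}\label{eq:pen}
\Pen_\eta(x):=\eta\,\|x\|_{\ell^1}+\tfrac12\|x\|_{\ell^2}^2,\qquad\eta>0.
\end{equation}
It comes from statistics \cite{ZH05} and was analyzed under source conditions
in \cite{JLS09}.

For \emph{quasi-sparse} solutions, of which only $\xdag\in\ell^1$ is assumed,
Burger, Flemming and Hofmann \cite{BFH13} obtained a rate $\varphi(\delta)$
for $\ell^1$-regularization from a variational inequality, a tool that goes
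back to \cite{HKPS07}. Extensions and other approaches for penalties of
$\ell^1$-type are found in \cite{FG18,FHV15,Ger17,HoMi19}. The elastic net
was treated by Chen, Hofmann and Zou. Their main result
\cite[Theorem~5.2]{CHZ17} consists of a variational inequality and of the
rate $\varphi(\delta)+\psi(\delta)$ for three a posteriori choices of
$\beta$, where $\psi$ is built from the distance function of an approximate
source condition \cite{Hof06}. Their proof of the inequality uses
\cite[Theorem~5.2]{BFH13} and an optimal decomposition of $\xdag$ from
\cite{BoHo10}. Most of the work lies in the passage to rates. It is carried
out rule by rule, through \cite[Theorem~4.24]{Fle12},
\cite[Theorems~2, 3 and Lemma~3]{HM12} and \cite[Lemma~3.1]{CHZ17}.

We prove the whole theorem without using any of these results. Two
observations shorten the argument. The first is that the two terms on the
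right of a variational inequality, evaluated at $x_\beta^\delta$, have upper
bounds with a \emph{common factor}. The resulting product \eqref{eq:key} is
valid for every $\beta$. Its size controls the error, and the sign of its
second factor controls the parameter, so no preliminary estimates of the
residual are needed. The second observation is that the numbers
$\min\{|\xdag_k|,|x_k-\xdag_k|\}$ control \emph{both} parts of the penalty
\eqref{eq:pen}. This gives the rate $\varphi(\delta)$ without approximate
source conditions. The distance function enters only when we recover the
inequality of \cite{CHZ17} in its exact form, by completing a square.

Several ingredients are not new. Lemma~\ref{lem:l1} is the inequality of
\cite{BFH13}, proved here componentwise. The completed square corresponds to
the use of Young's inequality in \cite[Lemma~5.1]{CHZ17}. Concavity is
exploited as in \cite{HM12} and, most closely, in the analysis of an a priori
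rule in \cite[Theorem~6]{Fle17}; it leads to a quadratic expression in the
residual, as under the source condition of \cite{BO04}. Testing the preceding
parameter in the sequential discrepancy principle, and comparing with a
reference parameter in the Lepski{\u\i} principle, are standard devices
\cite{HM12,Mat06}.

Section~\ref{s2} contains the assumptions. In section~\ref{s3} we prove the
product bound and apply it to the three rules. Section~\ref{s4} deals with
the $\ell^1$-norm, and section~\ref{s5} with the elastic net; the main result
is Theorem~\ref{thm:main}.

\section{Setting and assumptions}\label{s2}

Let $e^{(k)}$, $k\in\N=\{1,2,\dots\}$, be the unit sequences and let
$A^*:Y\to\ell^2$ be the adjoint of $A$. The following is assumed throughout.

\begin{assumption}\label{ass}\mbox{}
\begin{itemize}
\item[(a)] $A:\ell^2\to Y$ is linear and bounded.
\item[(b)] $\xdag\in\ell^1$ and $A\xdag=y$.
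\item[(c)] There are $f^{(k)}\in Y$ with $A^*f^{(k)}=e^{(k)}$ for all
$k\in\N$.
\end{itemize}
\end{assumption}

This is \cite[Assumption~2.1]{CHZ17}, except that we do not need the range of
$A$ to be non-closed. Item (c) gives
\begin{equation}\label{eq:coord}
|h_k|=|\langle f^{(k)},Ah\rangle_Y|\le\|f^{(k)}\|_Y\,\|Ah\|_Y
\qquad\text{for all } h\in\ell^2,
\end{equation}
so $A$ is injective.

An \emph{index function} is a continuous, strictly increasing function $g$ on
$[0,\infty)$ with $g(0)=0$. If it is concave, then
\begin{equation}\label{eq:conc}
g(c\,\delta)\le c\,g(\delta)\qquad\text{for all } c\ge1.
\end{equation}
To state the result of \cite{CHZ17} we also need the distance function
\begin{equation}\label{eq:dist}
d(R):=\inf\{\|\xdag-A^*v\|_{\ell^2}:\ v\in Y,\ \|v\|_Y\le R\},\qquad R>0.
\end{equation}

\section{Convergence rates from one product bound}\label{s3}

In this section $\Pen:\ell^1\to[0,\infty)$ is any penalty for which
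\eqref{eq:tik} has a minimizer $x_\beta^\delta$ for every $\beta>0$. Let
$E:\ell^1\times\ell^1\to[0,\infty)$ be a symmetric error measure with
\begin{equation}\label{eq:tri}
E(x,x')\le C_E\bigl(E(x,x'')+E(x'',x')\bigr)
\qquad\text{for all } x,x',x''\in\ell^1 .
\end{equation}
We suppose that the variational inequality
\begin{equation}\label{eq:vi}
E(x,\xdag)\le\Pen(x)-\Pen(\xdag)+g\bigl(\|A(x-\xdag)\|_Y\bigr)
\qquad\text{for all } x\in\ell^1
\end{equation}
holds with a concave index function $g$. For fixed $\delta$ and $\yd$ we write
\[
e(\beta):=E(x_\beta^\delta,\xdag),\qquad
\rho(\beta):=\frac{\|Ax_\beta^\delta-\yd\|_Y}{\delta},\qquad
s(\beta):=\frac{\delta^2}{2\beta}.
\]
The three rules of \cite{CHZ17} choose a parameter $\beta_*$ as follows, where
$0<q<1$ and $\beta_0>0$.

\begin{itemize}
\item[TDP:] The two-sided discrepancy principle requires
$\tau_1\le\rho(\beta_*)\le\tau_2$, with given $1\le\tau_1\le\tau_2$.

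\item[SDP:] The sequential discrepancy principle takes $\beta_*$ from the
sequence $\{q^j\beta_0\}$ such that $\rho(\beta_*)\le\tau<\rho(\beta_*/q)$,
with given $\tau>1$.

\item[LEP:] The Lepski{\u\i} principle uses the grid
$\beta_0,\beta_0/q,\beta_0/q^2,\dots$ and the decreasing function
$\Theta(\beta):=17\,s(\beta)$. Call a grid point $\beta$ \emph{accepted} if
\[
E(x_{\beta'}^\delta,x_\beta^\delta)\le 2C_E\,\Theta(\beta')
\qquad\text{for all grid points } \beta'<\beta .
\]
Then $\beta_*$ is the largest accepted point. As in \cite[Lemma~3.1]{CHZ17},
the starting value must be so small that $e(\beta_0)\le\Theta(\beta_0)$. By
\eqref{eq:small} below, $\beta_0\le3\delta^2/g(\delta)$ is sufficient.
\end{itemize}

\begin{lemma}\label{lem:key}
For every $\beta>0$ we have, with $\rho=\rho(\beta)$ and $s=s(\beta)$,
\begin{equation}\label{eq:key}
0\le e(\beta)\le(1+\rho)\,\bigl(g(\delta)+s\,(1-\rho)\bigr).
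\end{equation}
\end{lemma}

\begin{proof}
Put $x=x_\beta^\delta$ in \eqref{eq:vi}. From
$T_\beta^\delta(x)\le T_\beta^\delta(\xdag)$ we get
$\Pen(x)-\Pen(\xdag)\le s(1-\rho^2)$. From
$\|A(x-\xdag)\|_Y\le(1+\rho)\delta$ and \eqref{eq:conc} we get
$g(\|A(x-\xdag)\|_Y)\le(1+\rho)g(\delta)$. Add the two bounds.
\end{proof}

\begin{proposition}\label{pro:rates}
If $\beta_*$ is chosen by one of the three rules, then
$e(\beta_*)\le C_*\,g(\delta)$, where
\begin{equation}\label{eq:const}
C_*:=\begin{cases}
1+\tau_2 & \text{for TDP},\\[2pt]
\max\bigl\{1+\tau,\ 2+\frac{1}{q(\tau-1)}\bigr\} & \text{for SDP},\\[2pt]
3C_E(2C_E+1)/q & \text{for LEP}.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $G:=g(\delta)>0$.

\emph{TDP and SDP.} If $\rho(\beta_*)\ge1$, then \eqref{eq:key} gives
$e(\beta_*)\le(1+\rho(\beta_*))G$. This leaves only SDP with
$\rho(\beta_*)<1$, in which case \eqref{eq:key} gives
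$e(\beta_*)\le2G+s(\beta_*)$. The second factor in \eqref{eq:key} is
nonnegative at $\beta_*/q$, where $\rho>\tau$ and $s=q\,s(\beta_*)$. Hence
$q(\tau-1)\,s(\beta_*)\le G$, as required.

\emph{LEP.} If $\beta\le3\delta^2/G$, then $G\le6s$, and \eqref{eq:key} gives
\begin{equation}\label{eq:small}
e(\beta)\le s\,(1+\rho)(7-\rho)\le16\,s\le\Theta(\beta).
\end{equation}
Let $b$ be the smallest grid point exceeding $3q\delta^2/G$. Then
$\Theta(b)\le3G/q$, and either $b=\beta_0$ or $b\le3\delta^2/G$. In both
cases $e(\beta')\le\Theta(\beta')$ at all grid points $\beta'\le b$. By
\eqref{eq:tri} and the monotonicity of $\Theta$, the point $b$ is therefore
accepted, so $\beta_*\ge b$. If $\beta_*=b$, we are done. Every accepted
$\beta>b$ satisfies
\begin{equation}\label{eq:lep}
e(\beta)\le C_E\bigl(E(x_b^\delta,x_\beta^\delta)+e(b)\bigr)
\le C_E(2C_E+1)\,\Theta(b)\le C_*G,
\end{equation}
which settles the case $\beta_*>b$.
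\end{proof}

\section{Application to the $\ell^1$-penalty}\label{s4}

The rate function of \cite{BFH13}, normalized as in \cite{CHZ17}, is
\begin{equation}\label{eq:phi}
\varphi(t):=\inf_{n\in\N}\Bigl(\,\sum_{k>n}|\xdag_k|
+t\sum_{k\le n}\|f^{(k)}\|_Y\Bigr),\qquad t\ge0 .
\end{equation}
It is an infimum of nonnegative affine functions with slopes at least
$\|f^{(1)}\|_Y>0$. Hence it is concave, strictly increasing, and continuous
for $t>0$. Since $\xdag\in\ell^1$, we have $\varphi(t)\to0=\varphi(0)$ as
$t\to0$. So $\varphi$ is a concave index function.

From now on we use, for $x\in\ell^1$, the abbreviations
\[
h:=x-\xdag,\qquad t:=\|Ah\|_Y,\qquad m_k:=\min\{|\xdag_k|,|h_k|\}.
\]

\begin{lemma}\label{lem:l1}
For all $x\in\ell^1$,
\begin{equation}\label{eq:l1}
\|h\|_{\ell^1}-\|x\|_{\ell^1}+\|\xdag\|_{\ell^1}
\le2\sum_{k=1}^\infty m_k\le2\varphi(t).
\end{equation}
\end{lemma}

\begin{proof}
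For the first inequality, sum
$|x_k|\ge\bigl||\xdag_k|-|h_k|\bigr|=|\xdag_k|+|h_k|-2m_k$ over $k$. For the
second, use $m_k\le|\xdag_k|$ if $k>n$, and $m_k\le t\,\|f^{(k)}\|_Y$, from
\eqref{eq:coord}, if $k\le n$.
\end{proof}

Thus \eqref{eq:vi} holds for $\Pen(x)=\|x\|_{\ell^1}$ with
$E(x,x')=\|x-x'\|_{\ell^1}$ and $g=2\varphi$. Proposition~\ref{pro:rates}
then gives the known rate $\mathcal O(\varphi(\delta))$ of
$\ell^1$-regularization.

\section{Application to the elastic net}\label{s5}

Now let $\Pen=\Pen_\eta$ with any $\eta>0$. Extended by $+\infty$ to
$\ell^2$, the functional \eqref{eq:tik} is proper, lower semicontinuous and
strongly convex, so it has a unique minimizer. The error measure
\[
E_\eta(x,x'):=\eta\,\|x-x'\|_{\ell^1}+\tfrac14\|x-x'\|_{\ell^2}^2
\]
is symmetric and satisfies \eqref{eq:tri} with $C_E=2$.

The constant $K$ and the function $\psi$ of \cite{CHZ17} are defined as
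follows.
\begin{itemize}
\item If $\xdag\in\range(A^*)$, then $\psi(t):=t$ and $K:=R_0$, where $R_0>0$
satisfies $d(R_0)=0$.
\item Otherwise $K:=2$, and $\psi$ is any concave index function with
$\psi(t)\ge\widehat\psi(t):=d(R_t)^2$ for all $t>0$, where $R_t$ is the
solution\footnote{This is well defined: $d$ is bounded, nonincreasing and
Lipschitz continuous, and it is positive because $A^*$ maps closed balls onto
weakly compact sets. So $R\mapsto d(R)^2/R$ is a bijection of $(0,\infty)$.}
of $d(R)^2=Rt$.
\end{itemize}
Taking $R=R_0$ or $R=R_t$, respectively, we obtain the only property of $K$
and $\psi$ that the next lemma needs:
\begin{equation}\label{eq:psi}
\inf_{R>0}\bigl(Rt+d(R)^2\bigr)\le K\psi(t)\qquad\text{for all } t>0.
\end{equation}
We also put $M:=\|\xdag\|_{\ell^\infty}$.

\begin{lemma}\label{lem:l2}
For all $x\in\ell^1$, the number
$Q:=-\langle\xdag,h\rangle_{\ell^2}-\frac14\|h\|_{\ell^2}^2$ satisfies
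\[
Q\le M\varphi(t)\qquad\text{and}\qquad Q\le K\psi(t).
\]
\end{lemma}

\begin{proof}
The $k$th summand of $Q$ is
$-\xdag_kh_k-\frac14h_k^2=|\xdag_k|^2-(\xdag_k+\frac12h_k)^2$. It is at most
$|\xdag_k||h_k|$ and at most $|\xdag_k|^2$, hence at most $Mm_k$. So
\eqref{eq:l1} gives the first bound.

For every $v\in Y$ we have, with $u:=\xdag-A^*v$,
\[
Q=-\langle v,Ah\rangle_Y+\|u\|_{\ell^2}^2-\|u+\tfrac12h\|_{\ell^2}^2
\le t\,\|v\|_Y+\|u\|_{\ell^2}^2 .
\]
Hence $Q\le Rt+d(R)^2$ for all $R>0$, and \eqref{eq:psi} gives the second
bound if $t>0$. If $t=0$, then $h=0$ and $Q=0$.
\end{proof}

With $g=g_\eta$, the next theorem is \cite[Theorem~5.2]{CHZ17}. The choice
$g=\widetilde g_\eta$ is an addition.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\eta>0$, and let $g$ be either of the
concave index functions
\[
g_\eta:=2\eta\,\varphi+K\psi,\qquad \widetilde g_\eta:=(2\eta+M)\,\varphi .
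\]
Then
\begin{equation}\label{eq:main}
E_\eta(x,\xdag)\le\Pen_\eta(x)-\Pen_\eta(\xdag)
+g\bigl(\|A(x-\xdag)\|_Y\bigr)\qquad\text{for all } x\in\ell^1 .
\end{equation}
If $\beta_*$ is chosen by TDP, SDP or LEP, then the elastic-net solutions
satisfy
\begin{equation}\label{eq:rate}
E_\eta(x_{\beta_*}^\delta,\xdag)\le C_*\,g(\delta),
\end{equation}
with $C_*$ from \eqref{eq:const} and $C_E=2$. In particular,
\begin{equation}\label{eq:norm}
\|x_{\beta_*}^\delta-\xdag\|_{\ell^2}\le\|x_{\beta_*}^\delta-\xdag\|_{\ell^1}
\le C_*\Bigl(2+\frac M\eta\Bigr)\varphi(\delta),
\end{equation}
and so both errors are $\mathcal O(\varphi(\delta)+\psi(\delta))$ as
$\delta\to0$.
\end{theorem}

\begin{proof}
Expanding $\|x\|_{\ell^2}^2=\|\xdag+h\|_{\ell^2}^2$, we find
\[
E_\eta(x,\xdag)-\Pen_\eta(x)+\Pen_\eta(\xdag)
=\eta\bigl(\|h\|_{\ell^1}-\|x\|_{\ell^1}+\|\xdag\|_{\ell^1}\bigr)+Q .
\]
Lemmas~\ref{lem:l1} and \ref{lem:l2} give \eqref{eq:main} for both choices of
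$g$. Proposition~\ref{pro:rates} gives \eqref{eq:rate}, with the same
$\beta_*$ for both choices because the rules do not involve $g$. For
\eqref{eq:norm}, take $g=\widetilde g_\eta$ and divide by $\eta$.
\end{proof}

The proof is now complete. We close with an example and three comments.

\begin{example}\label{ex}
Suppose that $\sum_{k>n}|\xdag_k|=\mathcal O(n^{-\mu})$ and
$\sum_{k\le n}\|f^{(k)}\|_Y=\mathcal O(n^{\nu})$ with $\mu,\nu>0$. Taking
$n=\lceil\delta^{-1/(\mu+\nu)}\rceil$ in \eqref{eq:phi}, we get from
\eqref{eq:norm}
\[
\|x_{\beta_*}^\delta-\xdag\|_{\ell^1}
=\mathcal O\bigl(\delta^{\frac{\mu}{\mu+\nu}}\bigr)
\qquad\text{as }\delta\to0 .
\]
For $\xdag\notin\range(A^*)$, Example~5.3 of \cite{CHZ17} assumes in addition
that $\xdag\in\range[(A^*A)^{\theta/2}]$ and obtains the exponent
$\min\{\frac{\mu}{\mu+\nu},\frac{2\theta}{\theta+1}\}$. Both this assumption
and the second entry of the minimum can be dropped.
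\end{example}

\begin{remark}
The constants in \cite[Remark~5.4]{CHZ17} are $1+\tau_2$ for TDP,
$\max\{1+\tau,\frac{2(\tau^2+1)}{q(\tau-1)^2}\}$ for SDP, and $34/q$ for LEP.
Ours are no larger. For LEP we have $C_*=30/q$, and for SDP
\[
2+\frac1{q(\tau-1)}\le\frac{(2\tau-1)(\tau-1)}{q(\tau-1)^2}
\le\frac{2(\tau^2+1)}{q(\tau-1)^2}.
\]
\end{remark}

\begin{remark}
The redundancy of $\psi$ can also be seen from its definition. Let
$\xdag\notin\range(A^*)$, $t>0$, $n\in\N$ and
$v:=\sum_{k\le n}\xdag_kf^{(k)}$. If $\|v\|_Y\le R_t$, then
$\widehat\psi(t)=d(R_t)^2\le M\sum_{k>n}|\xdag_k|$. Otherwise
$\widehat\psi(t)=tR_t\le Mt\sum_{k\le n}\|f^{(k)}\|_Y$. Hence
$\widehat\psi\le M\varphi$. So a concave majorant $\psi$ always exists, and
$M\varphi$ is one.
\end{remark}

\begin{remark}
Like the theorem in \cite{CHZ17}, Theorem~\ref{thm:main} applies to whichever
parameter a rule returns. Our estimates also show when there is one. Let
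$\xdag\ne0$ and let $\delta$ be small. If
$\beta\eta\ge\|A^*\yd\|_{\ell^\infty}$, then $x_\beta^\delta=0$, because
\[
T_\beta^\delta(x)-T_\beta^\delta(0)
\ge\beta\eta\|x\|_{\ell^1}-\langle A^*\yd,x\rangle_{\ell^2}\ge0 .
\]
For these large $\beta$ we have $e(\beta)=E_\eta(0,\xdag)>C_*g(\delta)$, so by
\eqref{eq:lep} LEP has a largest accepted point. For the same $\beta$, the
value $\rho(\beta)\ge\|y\|_Y/\delta-1$ exceeds $\tau$ and $\tau_2$. On the
other hand, \eqref{eq:key} gives $\rho(\beta)\le1+2\beta g(\delta)/\delta^2$
for all $\beta$. Hence SDP returns a parameter if $\beta_0$ is large enough.
So does TDP if $\tau_2>1$, by the standard fact that the residual depends
continuously on $\beta$.
\end{remark}

\section{Conclusions}

The theorem of Chen, Hofmann and Zou follows from two componentwise
estimates, a completed square and the product bound \eqref{eq:key}. This
bound replaces the separate convergence theories for the three parameter
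choices, and its proof does not use convexity of the penalty. The
componentwise estimates show that adding the quadratic term to the
$\ell^1$-penalty changes the error bound only by a constant factor.

\begin{thebibliography}{99}

\bibitem{BoHo10} R.~I. Bo\c{t} and B.~Hofmann, An extension of the variational
inequality approach for obtaining convergence rates in regularization of
nonlinear ill-posed problems, \emph{J. Integral Equations Appl.} 22 (2010),
369--392.

\bibitem{BFH13} M.~Burger, J.~Flemming and B.~Hofmann, Convergence rates in
$\ell^1$-regularization if the sparsity assumption fails, \emph{Inverse
Problems} 29 (2013), 025013.

\bibitem{BO04} M.~Burger and S.~Osher, Convergence rates of convex variational
regularization, \emph{Inverse Problems} 20 (2004), 1411--1421.

\bibitem{CHZ17} D.-H. Chen, B.~Hofmann and J.~Zou, Elastic-net regularization
versus $\ell^1$-regularization for linear inverse problems with quasi-sparse
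solutions, \emph{Inverse Problems} 33 (2017), 015004. Numbering as in
arXiv:1604.03364.

\bibitem{Fle12} J.~Flemming, \emph{Generalized Tikhonov Regularization and
Modern Convergence Rate Theory in Banach Spaces}, Shaker, Aachen, 2012.

\bibitem{Fle17} J.~Flemming, A converse result for Banach space convergence
rates in Tikhonov-type convex regularization of ill-posed linear equations,
arXiv:1712.01499.

\bibitem{FG18} J.~Flemming and D.~Gerth, Injectivity and weak*-to-weak
continuity suffice for convergence rates in $\ell^1$-regularization,
arXiv:1701.03460.

\bibitem{FHV15} J.~Flemming, B.~Hofmann and I.~Veseli\'c, A unified approach
to convergence rates for $\ell^1$-regularization and lacking sparsity,
arXiv:1506.01582.

\bibitem{Ger17} D.~Gerth, Convergence rates for $\ell^1$-regularization
without the help of a variational inequality, \emph{Electron. Trans. Numer.
Anal.} 46 (2017), 233--244.

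\bibitem{Hof06} B.~Hofmann, Approximate source conditions in
Tikhonov--Phillips regularization and consequences for inverse problems with
multiplication operators, \emph{Math. Methods Appl. Sci.} 29 (2006), 351--371.

\bibitem{HKPS07} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl and O.~Scherzer, A
convergence rates result for Tikhonov regularization in Banach spaces with
non-smooth operators, \emph{Inverse Problems} 23 (2007), 987--1010.

\bibitem{HM12} B.~Hofmann and P.~Math\'e, Parameter choice in Banach space
regularization under variational inequalities, \emph{Inverse Problems} 28
(2012), 104006.

\bibitem{HoMi19} T.~Hohage and P.~Miller, Optimal convergence rates for
sparsity promoting wavelet-regularization in Besov spaces, arXiv:1810.06316.

\bibitem{JLS09} B.~Jin, D.~A. Lorenz and S.~Schiffler, Elastic-net
regularization: error estimates and active set methods, \emph{Inverse
Problems} 25 (2009), 115022.

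\bibitem{Mat06} P.~Math\'e, The Lepski{\u\i} principle revisited,
\emph{Inverse Problems} 22 (2006), L11--L15.

\bibitem{ZH05} H.~Zou and T.~Hastie, Regularization and variable selection via
the elastic net, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 301--320.

\end{thebibliography}

\end{document}
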